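# Minimax Rates for Simulating the CVaR Sensitivities of All Long-Only Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed portfolio, the pathwise estimator of a conditional value at risk (CVaR) sensitivity converges at rate $n^{-1/2}$ under standard conditions. In optimization, however, one set of $n$ scenarios is reused at portfolios that depend on it. We determine how accurately $n$ independent scenarios can estimate the sensitivities of all long-only portfolios of $k$ assets at once, at a fixed confidence level. For bounded asset losses and uniformly bounded portfolio loss densities, we find the minimax error up to constant factors, for each integer degree of smoothness and $6\le k\le e^{n-1}$. When $k\ge n$ and $\log k=o(n)$, the error is of order $(\log k/n)^{1/3}$, and the pathwise estimator attains it. With one more degree of smoothness it is of order $(\log k/n)^{2/5}$, which a kernel estimator attains and the pathwise estimator does not. Two examples show that the cube-root error can arise from scenario reuse. It occurs at the third gradient evaluation in an equicorrelated normal model, and at every minimizer of the sample CVaR in a sequence of bounded-density models.

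*Key words:* simulation; conditional value at risk; sensitivity estimation; minimax lower bound; portfolio

## 1. Introduction

The $\alpha$-CVaR of a portfolio is its mean loss over the worst $1-\alpha$ fraction of outcomes. Its partial derivatives with respect to the portfolio weights, called CVaR sensitivities, are used to allocate risk and to drive optimization algorithms. Hong and Liu (2009) express a CVaR sensitivity as a conditional expectation and estimate it by averaging pathwise derivatives over the tail scenarios. They prove a central limit theorem at rate $n^{-1/2}$. They also point out that their estimator, unlike the kernel estimator of Scaillet (2004), needs no bandwidth.

Their theory concerns a parameter fixed in advance, but their application (their §5.3) asks for more. There, one sample is generated for 100 assets, and an optimizer evaluates the estimator on that sample at whichever long-only portfolios it chooses. A guarantee for every such use must be uniform over portfolios. We ask how good this guarantee can be, and whether the pathwise estimator gives the best one.

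We assume that the $k$ asset losses are bounded and that the portfolio losses have uniformly bounded densities. Smoothness is measured by an integer $\beta\ge1$, defined in §2. The case $\beta=1$ imposes nothing further, and $\beta=2$ is a uniform counterpart of the smoothness that Hong and Liu use for their central limit theorem. We find the minimax uniform error for every $\beta$ and $6\le k\le e^{n-1}$, with no logarithmic gap. When $k\ge n$ and $\log k=o(n)$, the worst-case errors have the following orders.

| | $\beta=1$ | $\beta=2$ | general $\beta$ |
|---|---|---|---|
| Best estimator (attained by a kernel estimator) | $(\log k/n)^{1/3}$ | $(\log k/n)^{2/5}$ | $(\log k/n)^{\beta/(2\beta+1)}$ |
| Pathwise estimator | $(\log k/n)^{1/3}$ | $(\log k/n)^{1/3}$ | $(\log k/n)^{1/3}$ |

By comparison, the usual contraction argument shows that CVaR itself can be estimated uniformly with error $O(\sqrt{\log k/n})$. For the sensitivities, no estimator achieves that rate. The pathwise estimator is optimal when $\beta=1$. When $\beta=2$, it loses rate optimality as soon as $k/n^{2/5}\to\infty$.

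The portfolios at which it fails can be easy to reach. In an equicorrelated normal model, the difference of two estimated gradients identifies one. In a second example, every minimizer of the sample CVaR is one.

Later work on risk sensitivities includes likelihood ratio estimators (Tamar et al. 2015), randomized quasi-Monte Carlo (He 2019), and distortion risk measures (Glynn et al. 2021). These papers analyze the error at a fixed parameter. Uniformly over portfolios, Vapnik–Chervonenkis theory gives $O(\sqrt{k/n})$, which is vacuous for $k\ge n$. For a related nonsmooth loss, Foster et al. (2018) show that dimension-free uniform convergence of gradients fails in general and holds under a margin condition. Smoothing is also known to help in quantile regression with many covariates (He et al. 2023).

The closest results concern empirical frequencies of Gaussian half-spaces. Dirksen et al. (2022) show that a random hyperplane tessellation of accuracy $\delta$ can require on the order of $\delta^{-3}$ hyperplanes. Bartl and Mendelson (2023) determine, up to logarithms, the uniform error of the empirical distribution functions of Gaussian projections. Their Proposition 1.9 has the form of our quantity $a(s)$ below, and their spherical cap example exhibits a fourth root of the dimension. The exponent $1/3$ and the factor $k^{1/4}$ in our rates therefore have precedents. Those results analyze empirical frequencies under a Gaussian law. Our contributions are a lower bound for all estimators at every degree of smoothness, matching upper bounds without normality, and the two examples.

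We set up the problem in §2 and prove the lower bound in §3. The upper bounds are in §4, the examples in §5, and concluding remarks in §6.

## 2. Background and Estimators

Fix $\alpha\in(0,1)$. Let $X=(X_1,\dots,X_k)$ be the vector of asset losses, and put $X_0=1$. The set of long-only portfolios is $\Theta=\{\theta\in\mathbb R^k:\theta_j\ge0,\ \sum_j\theta_j=1\}$. The loss of $\theta$ is $L(\theta)=\theta'X$, with $\alpha$-quantile $v_\alpha(\theta)$. Define
$$H_j(\theta,t)=\mathrm E[X_j1_{\{L(\theta)\ge t\}}],\qquad j=0,\dots,k.$$

**Assumption 1.** *$|X_j|\le1$ for all $j$, and for every $\theta\in\Theta$ the loss $L(\theta)$ has a density bounded by $B$.*

**Assumption 2.** *For every $\theta\in\Theta$ and $0\le j\le k$, the function $H_j(\theta,\cdot)$ has a derivative of order $\beta-1$ that is $B$-Lipschitz on $\mathbb R$.*

Let $\mathcal P_\beta(B)$ be the set of laws of $X$ that satisfy both assumptions. For $\beta=1$, Assumption 2 follows from Assumption 1. For $\beta=2$, it says that the density $f_L(t)$ and the products $f_L(t)\mathrm E[X_j\mid L=t]$ are Lipschitz; compare Remark 4.1 of Hong and Liu (2009).

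The CVaR of $L(\theta)$ is the maximum of $\mathrm E[w\,\theta'X]$ over random variables $0\le w\le1/(1-\alpha)$ with mean one. Under Assumption 1 the maximizer is unique, so the partial derivatives of CVaR exist and equal
$$G_j(\theta)=\frac{H_j(\theta,v_\alpha(\theta))}{1-\alpha},\qquad j=1,\dots,k.$$
This is the formula of Hong and Liu for linear losses.

We observe $n$ i.i.d. copies of $X$. Because the pathwise gradient of $L(\theta)$ is $X$, a simulation run at any portfolio gives exactly one such observation. Write $P_nf$ for the sample mean of $f(X)$ and $Pf$ for its expectation. The error of an estimator $\hat G$ is
$$\|\hat G-G\|=\sup_{\theta\in\Theta}\max_{1\le j\le k}|\hat G_j(\theta)-G_j(\theta)|.$$

Let $\hat v(\theta)$ be the $\lceil n\alpha\rceil$th smallest sampled value of $L(\theta)$. The *pathwise estimator* is
$$\bar Y_j(\theta)=\frac{1}{1-\alpha}P_n[X_j1_{\{L(\theta)\ge\hat v(\theta)\}}].$$

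Next, let $K$ be a continuously differentiable function supported in $[-1,1]$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for $1\le i<\beta$. Put $\Phi(z)=\int_{-\infty}^zK$ and
$$\tilde H_j(\theta,t)=P_n\big[X_j\Phi\big((L(\theta)-t)/h\big)\big].$$
Let $\tilde v(\theta)$ be the smallest solution of $\tilde H_0(\theta,t)=1-\alpha$. The *kernel estimator* is $\tilde Y_j(\theta)=\tilde H_j(\theta,\tilde v(\theta))/(1-\alpha)$. This is the construction of Scaillet (2004), with a compactly supported kernel of order $\beta$.

Throughout, $6\le k\le e^{n-1}$. With $k_\beta=n^{2/(2\beta+1)}$, our rate is
$$\rho_\beta=\begin{cases}k^{1/4}n^{-1/2},&k\le k_\beta,\\[4pt]\left(\dfrac{1+\log(k/k_\beta)}{n}\right)^{\beta/(2\beta+1)},&k>k_\beta.\end{cases}\tag{1}$$
For $k\ge n$, it is of order $(\log k/n)^{\beta/(2\beta+1)}$.

The proofs use another description of $\rho_\beta$. For $1\le s\le k$, let
$$\ell(s)=4+\log(k/s),\qquad a(s)=\big(\sqrt s\,\ell(s)/n\big)^{1/2}.$$
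Since $d\log a/d\log s=1/4-1/(2\ell)$,
$$(s'/s)^{1/8}\le a(s')/a(s)\le(s'/s)^{1/4}\qquad(1\le s\le s'\le k).\tag{2}$$
Let $s_\beta=k$ if $k\le k_\beta$, and $s_\beta=\rho_\beta^{-2/\beta}$ otherwise. Then
$$1\le s_\beta\le k,\qquad\rho_\beta\le s_\beta^{-\beta/2},\qquad\rho_\beta\le a(s_\beta)\le3\rho_\beta.\tag{3}$$
This is immediate for $k\le k_\beta$. For $k>k_\beta$, put $u=1+\log(k/k_\beta)\in[1,n]$. Then $a(s_\beta)^2=\rho_\beta^2\,\ell(s_\beta)/u$, and $\ell(s_\beta)=3+u+\frac{2}{2\beta+1}\log u$ lies in $[u,5u]$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\alpha$, $\beta$, $B$ and on fixed choices such as $K$, but not on $n$ or $k$.

## 3. A Lower Bound for All Estimators

We start from a one-factor model. Let $Z$ have an infinitely differentiable density $f$ that is positive on $(-1/2,1/2)$ and zero elsewhere. Let $z_\alpha$ be its $\alpha$-quantile, and fix $\kappa>0$ with $[z_\alpha-3\kappa,z_\alpha+3\kappa]\subset(-1/2,1/2)$. Let $\varepsilon_1,\dots,\varepsilon_k$ be independent uniform signs, independent of $Z$, and set
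$$X_j=Z+\kappa\varepsilon_j.\tag{4}$$

An equally weighted portfolio of $s$ assets differs from $Z$ by about $s^{-1/2}$. We will alter the model only where the loss of one such portfolio is within that distance of its quantile. The alteration is hard to detect because it affects few scenarios and there are many candidate portfolios.

We need two standard facts. First, let $S$ be a sum of $m$ independent uniform signs, or of $m$ independent standard normal variables. Then $\mathrm ES^4\le3m^2$, so symmetry and the Paley–Zygmund inequality give
$$\Pr\{S\ge\sqrt{m/2}\}\ge1/24.\tag{5}$$
Second, suppose that laws $Q_1,\dots,Q_M$ satisfy $\mathrm{KL}(Q_i\|Q_0)\le I$ for some law $Q_0$. By Fano's inequality (see Tsybakov 2009), every rule for identifying $i$ errs, under some $Q_i$, with probability at least $1-(I+\log2)/\log M$.

**Theorem 3.1.** *For each integer $\beta\ge1$ there are $B_0,c>0$, depending only on $\alpha$ and $\beta$, such that for $B\ge B_0$, $6\le k\le e^{n-1}$, and every estimator $\hat G$ based on $n$ i.i.d. scenarios,*
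$$\sup_{P\in\mathcal P_\beta(B)}\Pr\{\|\hat G-G\|\ge c\rho_\beta\}\ge1/4.$$

**Proof.** Let $s=\max\{1,\lfloor s_\beta/6\rfloor\}$ and $b=\lfloor(k-2)/s\rfloor$. Then $b\ge\max\{4,k/(3s)\}$, so $\ell(s)\le5\log b$. Also $s_\beta/12\le s\le s_\beta$, so (2) and (3) give
$$\rho_\beta\le s^{-\beta/2},\qquad\rho_\beta\le2a(s).\tag{6}$$

Choose $s$ disjoint blocks of $b$ assets among assets $3,\dots,k$. A word $\omega\in\{1,\dots,b\}^s$ selects one asset from each block. Let $\theta_\omega$ weight the selected assets equally. Its loss is $L_\omega=Z+\kappa\bar\varepsilon_\omega$, where $\bar\varepsilon_\omega$ is the mean of the selected signs. Under the law $P_0$ of $(Z,\varepsilon)$ in (4), all $L_\omega$ have the same $\alpha$-quantile $v$, and $|v-z_\alpha|\le\kappa$.

Fix a smooth odd function $\psi$, supported in $[-1,1]$ and positive on $(0,1)$, with $|\psi|\le1$. Put
$$h=\kappa/\sqrt s,\qquad W=(\varepsilon_1-\varepsilon_2)/2,\qquad\eta=c_0\rho_\beta\sqrt s,$$
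where $c_0\in(0,1)$ is chosen below. By (6), $\eta\le s^{-(\beta-1)/2}\le1$. Define a law $P_\omega$ of $(Z,\varepsilon)$ by
$$\frac{dP_\omega}{dP_0}=1+\eta W\psi\Big(\frac{L_\omega-v}{h}\Big),$$
and define $X$ by (4) as before. Because $W$ has mean zero, $P_\omega$ is a probability law under which $(Z,\varepsilon_3,\dots,\varepsilon_k)$ keeps its distribution. In particular, every $L_{\omega'}$ still has $\alpha$-quantile $v$.

*Smoothness.* For every $\theta\in\Theta$ we have $L(\theta)=Z+\kappa\theta'\varepsilon$. Under $P_\omega$, the function $-\partial H_j(\theta,t)/\partial t$ is therefore the average over $\varepsilon\in\{-1,1\}^k$ of
$$(z+\kappa\varepsilon_j)f(z)\Big[1+\eta W\psi\Big(\frac{z+\kappa\bar\varepsilon_\omega-v}{h}\Big)\Big]\quad\text{at }z=t-\kappa\theta'\varepsilon,$$
with the first factor omitted when $j=0$. This expression is bounded by $2\sup f$. Its derivative of order $\beta-1$ is bounded by $C(1+\eta h^{1-\beta})\le C$. Hence, for a suitable $B_0$, the laws of $X$ under $P_0$ and under all $P_\omega$ belong to $\mathcal P_\beta(B_0)$.

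*Separation.* Let $\Gamma_\omega(\theta)$ be the value of $G_1(\theta)-G_2(\theta)$ under $P_\omega$. Since $X_1-X_2=2\kappa W$ and $\mathrm E_0W^2=1/2$,
$$\Gamma_\omega(\theta_{\omega'})=\frac{\kappa\eta}{1-\alpha}\mathrm E_0\Big[\psi\Big(\frac{L_\omega-v}h\Big)1_{\{L_{\omega'}\ge v\}}\Big].$$
The value $\Gamma_\omega(\theta_\omega)$ is the same for all $\omega$. Therefore
$$\Gamma_{\omega'}(\theta_{\omega'})-\Gamma_\omega(\theta_{\omega'})=\frac{\kappa\eta}{1-\alpha}\mathrm E_0\Big[\psi\Big(\frac{L_\omega-v}h\Big)\big(1_{\{L_\omega\ge v\}}-1_{\{L_{\omega'}\ge v\}}\big)\Big].\tag{7}$$
The integrand is nonnegative.

Suppose that $\omega$ and $\omega'$ differ in $d\ge s/4$ places. Then $L_\omega-L_{\omega'}$ is $\kappa/s$ times a sum of $2d$ independent signs. By (5), it is at least $h/2$ with probability at least $1/24$. Fix such an $\varepsilon$, and integrate over the values of $Z$ for which $0<L_\omega-v<h/2$. These values lie within $3\kappa$ of $z_\alpha$, where $f\ge c$, and they make $L_{\omega'}<v$. Thus (7) is at least $c\eta h\int_0^{1/2}\psi\ge cc_0\rho_\beta$. The sensitivities under $P_\omega$ and $P_{\omega'}$ are consequently at least $cc_0\rho_\beta$ apart in $\|\cdot\|$.

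*Information.* Extend the $b$ constant words to a maximal set of words with pairwise Hamming distances at least $s/4$, and let $M$ be its size. At most $2^sb^{s/4}\le b^{3s/4}$ words are at distance less than $s/4$ from a given word. Hence $M\ge\max\{4,b^{s/4}\}$, and $\log M\ge s\ell(s)/20$. Bounding the Kullback–Leibler divergence by the chi-square divergence and using (6), we get
$$\mathrm{KL}(P_\omega^{\otimes n}\|P_0^{\otimes n})\le Cn\eta^2h\le Cc_0^2\,n\,a(s)^2\sqrt s=Cc_0^2\,s\ell(s).$$
Choose $c_0$ so that this is at most $(\log M)/4$. By Fano's inequality, every rule for identifying $\omega$ errs with probability at least $1/4$ under some $P_\omega$. An estimate whose error is less than half the separation identifies $\omega$, and the theorem follows. □

## 4. Estimators That Attain the Bound

The main step is to control the sample on a thin slab $\{|L(\theta)-t|\le4h\}$, uniformly in $\theta$ and $t$. We use Maurey's random sparsification (Pisier 1981), averaged over its randomness as in Schapire et al. (1998). To avoid losing a logarithm, we link successive sparsifications by the antithetic differences of multilevel Monte Carlo (see Blanchet et al. 2019).

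### 4.1. Fluctuations on a Slab

We begin with a standard exponential-moment bound.

**Lemma 4.1.** *Let $\mathcal F$ be a finite set of bounded functions of $X$, and let $\lambda>0$. Let $\Pi$ be a set of probability distributions on $\mathcal F$ such that $\sum_g\pi(g)P(g^2e^{\lambda|g|})\le V$ for all $\pi\in\Pi$. Then*
$$\mathrm E\sup_{\pi\in\Pi}\Big|(P_n-P)\sum_g\pi(g)g\Big|\le\lambda V+\frac{\log(2|\mathcal F|)}{n\lambda}.$$

**Proof.** Put $D_g^\pm=\pm(P_n-P)g-\lambda P(g^2e^{\lambda|g|})$. The inequalities $\log x\le x-1$ and $e^x-1-x\le x^2e^{|x|}$ give $\mathrm E\exp(n\lambda D_g^\pm)\le1$. By Jensen's inequality, $\mathrm E\max_{g,\pm}D_g^\pm\le\log(2|\mathcal F|)/(n\lambda)$. The supremum in the lemma is at most $\lambda V+\max_{g,\pm}D_g^\pm$. □

For an integer $m\ge1$, let
$$\Lambda(m)=\log\binom{k+1+m}{m},\qquad\bar a(m)=\Big(\frac{\Lambda(m)}{n\sqrt m}\Big)^{1/2}.$$
The binomial coefficient counts the multisets of size $m$ on $k+2$ symbols. Hence $\Lambda$ is increasing and subadditive, and $\Lambda(m)\ge\log(k+2)$.

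**Lemma 4.2.** *Suppose that Assumption 1 holds. Let $\psi$ be a fixed twice continuously differentiable function supported in $[-4,4]$. Then, for every integer $s\ge1$ and $h=s^{-1/2}$,*
$$\mathrm E\sup_{\theta\in\Theta,\ |t|\le2,\ 0\le j\le k}\Big|(P_n-P)\Big[X_j\psi\Big(\frac{L(\theta)-t}h\Big)\Big]\Big|\le C\Big(\bar a(s)+\frac{\Lambda(s)}n\Big).$$

**Proof.** Write $U=L(\theta)-t$ and $\varphi=e^{-|U|/h}$. By Assumption 1, $P\varphi\le2Bh$.

Draw one of the $k+2$ functions $3X_1,\dots,3X_k,3,-3$ at random, with respective probabilities $\theta_1/3,\dots,\theta_k/3,(2-t)/6,(2+t)/6$. Let $U_m$ be the average of $m$ independent draws, and let $\mathrm E^*$ denote expectation over the draws with $X$ fixed. Then $\mathrm E^*U_m=U$, and Hoeffding's inequality gives
$$\mathrm E^*\exp\{cm(U_m-U)^2\}\le C.\tag{8}$$
As a function of $X$, $U_m$ belongs to a set of at most $e^{\Lambda(m)}$ functions that does not depend on $(\theta,t)$. Only the probabilities on this set depend on $(\theta,t)$, so Lemma 4.1 applies.

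By (8) and Jensen's inequality,
$$c\varphi\le\mathrm E^*e^{-|U_s|/h}\le C\varphi.\tag{9}$$
Lemma 4.1, applied to the functions $e^{-|U_s|/h}$ with $\lambda=1$ and $V=Ch$, then gives
$$\mathrm E\sup_{\theta,t}(P_n+P)\varphi\le C(h+\Lambda(s)/n).\tag{10}$$
Because $|\psi(U/h)|\le C\varphi$, this proves the lemma when $\Lambda(s)>nh$. From now on, assume that $\lambda_0=(\Lambda(s)/(nh))^{1/2}\le1$, and note that $\bar a(s)=\lambda_0h$.

Let $Q$ be the smallest power of two exceeding $\lambda_0^{-2}$, and put $g_m=X_j\mathrm E^*\psi(U_m/h)$. We bound the three parts of
$$X_j\psi(U/h)=g_s+\sum_{q=1,2,4,\dots,Q/2}(g_{2qs}-g_{qs})+\big(X_j\psi(U/h)-g_{Qs}\big).\tag{11}$$

For the first part, apply Lemma 4.1 to the functions $X_j\psi(U_s/h)$ with $\lambda=\lambda_0$. By (9) we may take $V=Ch$, and $\log(2|\mathcal F|)\le3\Lambda(s)$. The contribution is at most $C\lambda_0h$.

For a term of the sum, put $m=qs$ and let $U_m'$ be an independent copy of $U_m$. Then $g_{2m}-g_m=\mathrm E^*d$, where
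$$d=X_j\Big[\psi\Big(\frac{U_m+U'_m}{2h}\Big)-\frac12\psi\Big(\frac{U_m}h\Big)-\frac12\psi\Big(\frac{U_m'}h\Big)\Big].$$
Let $T=\sqrt m(|U_m-U|+|U'_m-U|)$. Since $d$ is a second difference, $|d|\le CT^2/q$. Moreover, $d=0$ unless $|U|\le(4+T)h$, and the indicator of that event is at most $e^{4+T}\varphi$. By (8), there is $c_1>0$ such that for $\lambda\le c_1q$,
$$\mathrm E^*[d^2e^{\lambda|d|}]\le Cq^{-2}\varphi\,\mathrm E^*[T^4e^{T+Cc_1T^2}]\le Cq^{-2}\varphi.$$
Thus we may take $V=Ch/q^2$. The function $d$ is determined by $j$ and two multisets of size $m$, so $\log(2|\mathcal F|)\le4q\Lambda(s)$. Take $\lambda=c_1\lambda_0q^{3/2}$, which is allowed because $q\le\lambda_0^{-2}$. Lemma 4.1 bounds the contribution of this term by $C\lambda_0hq^{-1/2}$. These bounds sum to at most $C\lambda_0h$.

For the last part, expand $\psi(U_{Qs}/h)$ about $U/h$. The linear term has $\mathrm E^*$-mean zero. With $T=\sqrt{Qs}\,|U_{Qs}-U|$, the remainder is at most $CT^2/Q$ in absolute value and vanishes unless $|U|\le(4+T)h$. Hence the last part of (11) is at most $C\varphi/Q$ in absolute value. By (10), it contributes at most $Ch/Q\le C\lambda_0h$. □

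### 4.2. Uniform Error Bounds

We now add the slab bounds over dyadic widths. The inequality $\binom Nr\le(eN/r)^r$ gives $\Lambda(m)\le m\ell(m)$ for $m\le k$, and $\Lambda(m)\le2k\log(2em/k)$ for $m>k$. Thus $\bar a(m)\le a(m)$ in the first case, and $\bar a(m)\le Ca(k)(k/m)^{1/8}$ in the second. By (2), for every $S\ge1$,
$$\sum_{i\ge0:\ 4^i\le S}\bar a(4^i)\le Ca(\min\{S,k\}).\tag{12}$$

**Theorem 4.1.** *Let $6\le k\le e^{n-1}$.*

*(a) If $P\in\mathcal P_\beta(B)$ and $h$ is the smallest of $1,1/2,1/4,\dots$ that is at least $\rho_\beta^{1/\beta}$, then $\mathrm E\|\tilde Y-G\|\le C\rho_\beta$.*

*(b) If $P\in\mathcal P_1(B)$, then $\mathrm E\|\bar Y-G\|\le C\rho_1$.*

**Proof.** (a) Write $h=2^{-I}$. By the definition of $s_\beta$, we have $\min\{4^I,k\}\le s_\beta$. Equations (2), (3) and (12) give $\sum_{i\le I}\bar a(4^i)\le C\rho_\beta$. In particular, for $m=4^i\le4^I$ we have $\bar a(m)\le C\rho_\beta\le Ch\le Cm^{-1/2}$. Hence $\Lambda(m)/n=\bar a(m)^2\sqrt m\le C\bar a(m)$, and
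$$\sum_{i=0}^I\Big(\bar a(4^i)+\frac{\Lambda(4^i)}n\Big)\le C\rho_\beta.\tag{13}$$

Both $\tilde H_j$ and $H_j$ are constant in $t$ on $t\le-2$ and on $t\ge2$. It therefore suffices to consider $|t|\le2$, for which $|L(\theta)-t|\le3$. With $\psi(z)=\Phi(2z)-\Phi(z)$,
$$\Phi(u/h)=\Phi(u)+\sum_{i=0}^{I-1}\psi(2^iu).$$
The function $\psi$ is supported in $[-1,1]$. On $[-3,3]$, $\Phi$ agrees with a twice continuously differentiable function supported in $[-4,4]$. Lemma 4.2 and (13) now give
$$\mathrm E\sup_{\theta,t,j}|\tilde H_j-\mathrm E\tilde H_j|\le C\rho_\beta.\tag{14}$$

Also, $\mathrm E\tilde H_j(\theta,t)=\int H_j(\theta,t+hu)K(u)\,du$. By Taylor's theorem and Assumption 2, this is within $Ch^\beta\le C\rho_\beta$ of $H_j(\theta,t)$. Thus $\Delta=\sup_{\theta,t,j}|\tilde H_j-H_j|$ satisfies $\mathrm E\Delta\le C\rho_\beta$.

Because $|X_j|\le1$, for every $t$ we have
$$|H_j(\theta,t)-H_j(\theta,v_\alpha(\theta))|\le|H_0(\theta,t)-(1-\alpha)|.\tag{15}$$
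At $t=\tilde v(\theta)$ the right-hand side is at most $\Delta$. Therefore $\|\tilde Y-G\|\le2\Delta/(1-\alpha)$.

(b) Take $\beta=1$ and $h$ as in (a). Choose a smooth $\chi\ge0$, supported in $[-4,4]$, such that $|1_{\{z\ge0\}}-\Phi(z)|\le\chi(z)$. With $U=L(\theta)-t$,
$$|(P_n-P)[X_j1_{\{U\ge0\}}]|\le|(P_n-P)[X_j\Phi(U/h)]|+|(P_n-P)\chi(U/h)|+2P\chi(U/h).$$
Let $\bar\Delta$ be the supremum of the left-hand side over $\theta$, $t$ and $j$; again only $|t|\le2$ matters. Equations (13) and (14), Lemma 4.2, and the bound $P\chi(U/h)\le Ch$ give $\mathrm E\bar\Delta\le C\rho_1$.

Whether or not there are ties, $P_n1_{\{L\ge\hat v\}}\ge1-\alpha\ge P_n1_{\{L>\hat v\}}$. Since $H_0$ is continuous in $t$, it follows that $|H_0(\theta,\hat v(\theta))-(1-\alpha)|\le\bar\Delta$. By (15), $\|\bar Y-G\|\le2\bar\Delta/(1-\alpha)$. □

Combining Theorems 3.1 and 4.1 gives the minimax rate. For $B\ge B_0$ and $6\le k\le e^{n-1}$,
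$$c\rho_\beta\le\inf_{\hat G}\sup_{P\in\mathcal P_\beta(B)}\mathrm E\|\hat G-G\|\le C\rho_\beta.$$

## 5. Examples of Scenario Reuse

This section shows that smoothness does not improve the pathwise estimator, and that simple uses of the sample can reach its worst portfolios. Both examples select assets whose noise happens to be extreme on a small set of scenarios. Such selection effects are familiar from Freedman (1983) and from the boosting attack of Blum and Hardt (2015). Here the effect is amplified by concentrating it on the scenarios near the quantile.

**Lemma 5.1.** *Consider at least $k/2$ independent sums, each of $m$ independent uniform signs or each of $m$ independent standard normal variables. Let $1\le s\le k/100$, and suppose that $r=\lfloor\log_{24}(k/(4s))\rfloor\le m$. Then, with probability at least $1-2/s$, at least $s$ of the sums are at least $\sqrt{mr}/2$.*

**Proof.** Note that $r\ge1$. Split a sum into $r$ groups of at least $m/(2r)$ terms, and apply (5) to each group. The sum is at least $\sqrt{mr}/2$ with probability at least $24^{-r}\ge4s/k$. The number of such sums is thus binomial with mean at least $2s$, and Chebyshev's inequality completes the proof. □

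The integer $r$ in the lemma satisfies $c\ell(s)\le r\le\ell(s)$. Below, "with high probability" means with probability tending to one as $n\to\infty$.

### 5.1. Three Gradient Evaluations

Consider either the bounded model (4) or its normal version, in which $Z,\varepsilon_1,\dots,\varepsilon_k$ are independent standard normal variables and $\kappa>0$ is fixed. The normal version has a common correlation between assets, as does the experiment in §5.3 of Hong and Liu (2009). In both versions, $f$ and $z_\alpha$ denote the density and $\alpha$-quantile of $Z$.

Let $s=\lfloor s_1/100\rfloor$ and $h=s^{-1/2}$. Let $\theta^0$ weight assets $3,\dots,s+2$ equally, and let $e_j$ be the $j$th unit vector. Use one sample as follows.

1. Evaluate $\bar Y$ at $\theta^1=(1-h)\theta^0+he_1$ and at $\theta^2=(1-h)\theta^0+he_2$.
2. Among assets $j>s+2$, select the $s$ with the largest values of $\bar Y_j(\theta^1)-\bar Y_j(\theta^2)$, breaking ties by index.
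3. Evaluate $\bar Y$ at the portfolio $\theta^3$ that weights the selected assets equally.

**Theorem 5.1.** *In either model, let $n\to\infty$ with $\log k=o(n)$ and $k\ge n^\gamma$ for some fixed $\gamma>0$. Then there is $c>0$ such that, with high probability,*
$$\max_{j=1,2}|\bar Y_j(\theta^3)-G_j(\theta^3)|\ge c\rho_1.$$

**Proof.** The hypotheses imply $s\to\infty$, $\rho_1\le h$, and $n^{-1/2}\log n=o(\rho_1)$. Call a term *negligible* if it is $O_p(n^{-1/2}\log n)$, uniformly in any threshold $t$ on which it depends.

Index the scenarios by $i$. Put $W_i=\varepsilon_{i1}-\varepsilon_{i2}$, so that $\max_i|W_i|=O_p(\sqrt{\log n})$. Let $R_i$ be the mean of $\varepsilon_{ij}$ over the selected assets, so that $L_i(\theta^3)=Z_i+\kappa R_i$. The portfolio $\theta^3$ holds neither asset 1 nor asset 2, so $G_1(\theta^3)=G_2(\theta^3)$. It therefore suffices to show that, with high probability,
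$$\frac1n\sum_iW_i1_{\{Z_i+\kappa R_i\ge t\}}\ge c\rho_1\quad\text{at }t=\hat v(\theta^3).\tag{16}$$

*The scenarios singled out.* Let $v$ be the common $\alpha$-quantile of $L(\theta^1)$ and $L(\theta^2)$. Each of these losses is $Z$ plus independent noise with mean absolute value $O(h)$. Since $f$ is bounded, and bounded below near $z_\alpha$, we have $|v-z_\alpha|\le Ch$. Define
$$\sigma_i=1_{\{L_i(\theta^1)\ge\hat v(\theta^1)\}}-1_{\{L_i(\theta^2)\ge\hat v(\theta^2)\}},\qquad\sigma_i^\circ=1_{\{L_i(\theta^1)\ge v\}}-1_{\{L_i(\theta^2)\ge v\}}.$$
For each of the two portfolios, the two sets of tail scenarios are nested, and both have size $n(1-\alpha)+O_p(\sqrt n)$. Thus $\sigma_i\ne\sigma_i^\circ$ for only $O_p(\sqrt n)$ indices.

Because $L(\theta^1)-L(\theta^2)=\kappa hW$, we have $\sigma^\circ W\ge0$ and $\Pr\{\sigma^\circ\ne0\}\le Ch$. For a bound in the other direction, let $\bar\varepsilon$ be the mean noise of the assets in $\theta^0$. If $\varepsilon_1\ge1$, $\varepsilon_2\le-1$ and $|Z+\kappa(1-h)\bar\varepsilon-v|<\kappa h$, then $\sigma^\circ=1$ and $W\ge2$. The variable $\bar\varepsilon/h$ is asymptotically standard normal. Hence, for each fixed $A$ there is $c_A>0$ such that, for large $n$,
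$$\Pr\{\sigma^\circ=1,\ W\ge2\mid Z=z\}\ge c_A\quad\text{whenever }|z-z_\alpha|\le Ah.\tag{17}$$
It follows that $m=\sum_i|\sigma_i|$ lies between $cnh$ and $Cnh$ with high probability.

*The effect of selection.* Step 2 ranks the assets by the scores $S_j=\sum_i\sigma_i\varepsilon_{ij}$. Given the $\sigma_i$, these are independent sums of the kind in Lemma 5.1. The condition $r\le m$ holds with high probability, because $\ell(s)/(nh)=a(s)^2\to0$. By that lemma, (2) and (3), with high probability every selected asset satisfies
$$S_j/m\ge\tfrac12\sqrt{r/m}\ge ca(s)\ge\delta,\qquad\text{where }\delta=c_2\rho_1\le h\tag{18}$$
and $c_2$ is a small constant.

Let $\mathcal G$ be generated by all $Z_i$, the noise of assets $1,\dots,s+2$, and all scores. The $\sigma_i$ and the selection are $\mathcal G$-measurable. Given $\mathcal G$, the noise vectors of the selected assets are independent, and their coordinates with $\sigma_i=0$ keep their original law. The vector $(\sigma_i\varepsilon_{ij})_{i:\sigma_i\ne0}$ is a uniformly permuted sign vector in the bounded model. In the normal model it is normal, with variances $1-1/m$ and covariances $-1/m$. In both models its coordinates have mean $S_j/m$.

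Let $R^\tau$ be the average of $s$ independent signs with mean $\tau$, or of $s$ independent $N(\tau,1)$ variables in the normal model. Put $p^\tau(u)=\Pr\{\kappa R^\tau\ge u\}$, which is nondecreasing in $\tau$. Also put $q_i(u)=\Pr\{\kappa R_i\ge u\mid\mathcal G\}$. On the event (18),
$$q_i=p^0\ \text{ if }\sigma_i=0,\qquad q_i\ge p^\delta-\frac Cm\ \text{ if }\sigma_i=1,\qquad q_i\le p^{-\delta}+\frac Cm\ \text{ if }\sigma_i=-1.\tag{19}$$
The term $C/m$ accounts for the change of variance in the normal model.

*Concentration.* For the weights $w_i=1$, and for the weights $w_i=W_i$, we claim that
$$\frac1n\sum_iw_i\big[1_{\{Z_i+\kappa R_i\ge t\}}-q_i(t-Z_i)\big]\quad\text{is negligible.}\tag{20}$$
Uniform permutations and negatively correlated normal vectors are negatively associated. This property is preserved by taking independent unions and increasing functions of disjoint sets of coordinates (Joag-Dev and Proschan 1983).

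Split the indices into at most six groups according to $\sigma_i$ and the sign of $w_i$. Given $\mathcal G$, the summands in each group are negatively associated. The moment generating function of their sum is then at most the product of the marginal ones, so Hoeffding's inequality applies. Within a group, the weighted sum of indicators and its conditional mean are monotone in $t$. It is therefore enough to apply the inequality, with both $\ge$ and $>$, at the $O(n)$ thresholds where the conditional mean passes a multiple of $1/n$ of its range. A union bound gives an error $O_p(\max_i|w_i|\sqrt{\log n/n})$, which proves (20).

We also use the following consequence of symmetrization and Doob's inequality. For i.i.d. pairs $(w,V)$,
$$\mathrm E\sup_t|(P_n-P)[w1_{\{V\ge t\}}]|\le C(\mathrm Ew^2/n)^{1/2}.$$
Apply this with $V=Z+\kappa R^0$ and with $V=Z+\kappa R^{\delta\sigma^\circ}$, and average over the auxiliary variables $R^\tau$. It shows that $P_n[p^0(t-Z)]$ and $P_n[Wp^{\delta\sigma^\circ}(t-Z)]$ differ negligibly from their means.

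*The resulting error.* Take $w_i=1$ in (20). Since $q_i=p^0$ for all but $m\le Cnh$ indices, with high probability the empirical tail function of $L(\theta^3)$ is uniformly within $Ch$ of the tail function of $Z$. Hence $|\hat v(\theta^3)-z_\alpha|\le C_3h$ with high probability, for a constant $C_3$.

Now take $w_i=W_i$. Use (19), the inequality $\sigma_i^\circ W_i\ge0$, and the bound on the number of indices with $\sigma_i\ne\sigma_i^\circ$. Up to a negligible term, the left-hand side of (16) is at least
$$\mathrm E[Wp^{\delta\sigma^\circ}(t-Z)]=\mathrm E\big[W\big(p^{\delta\sigma^\circ}-p^0\big)(t-Z)\big].$$
The equality holds because $W$ has mean zero and is independent of $Z$. The last integrand is nonnegative. For $|t-z_\alpha|\le C_3h$, restrict it to the event $\{\sigma^\circ=1,\ W\ge2,\ |t-Z|\le3\kappa h\}$. By (17), the expectation is at least
$$c\int_{-3\kappa h}^{3\kappa h}(p^\delta-p^0)(u)\,du=c\kappa\,[\mathrm E\zeta(R^\delta)-\mathrm E\zeta(R^0)],$$
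where $\zeta$ is the projection onto $[-3h,3h]$.

Let $0\le\tau\le h$. In the normal model, the derivative of $\mathrm E\zeta(R^\tau)$ in $\tau$ is $\Pr\{|R^\tau|<3h\}$. In the bounded model it is at least $\Pr\{|R'|\le3h-1/s\}$, where $R'$ is $R^\tau$ with one summand removed. Both $R^\tau$ and $R'$ have second moment at most $2h^2$, and $1/s\le h$. By Markov's inequality, the derivative is at least $1/2$. The last display is therefore at least $c\delta$, which proves (16). □

**Corollary 5.1.** *Fix $\beta\ge1$ and $B\ge B_0$. As $n\to\infty$ with $k\ge6$ and $\log k=o(n)$, the worst-case error $\sup_{P\in\mathcal P_\beta(B)}\mathrm E\|\bar Y-G\|$ is of exact order $\rho_1$. If $\beta\ge2$ and $k/k_\beta\to\infty$, its ratio to the minimax error tends to infinity.*

**Proof.** The upper bound is Theorem 4.1(b). If $k\le k_\beta$, then $\rho_1=\rho_\beta$, and Theorem 3.1 gives the lower bound. If $k>k_\beta$, apply Theorem 5.1 to the bounded model (4), which lies in $\mathcal P_\beta(B_0)$. The last statement follows from (1). □

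### 5.2. The Sample-Optimal Portfolio

The third portfolio above was chosen to expose the error. We now show that exact optimization can expose it too. The sample CVaR is
$$\hat c(\theta)=\min_t\Big\{t+\frac{1}{1-\alpha}P_n[L(\theta)-t]^+\Big\},$$
and the minimum is attained at $t=\hat v(\theta)$ (see Hong and Liu 2009, §2).

**Theorem 5.2.** *Let $n\to\infty$ with $k\ge n$ and $\log k=o(n)$. There are $c>0$ and laws in $\mathcal P_1(2)$, depending on $n$ and $k$, such that with high probability every minimizer $\hat\theta$ of $\hat c$ over $\Theta$ satisfies*
$$\max_{j=1,2}|\bar Y_j(\hat\theta)-G_j(\hat\theta)|\ge c(\log k/n)^{1/3}.$$

**Proof.** Let $Z$ be uniform on $[-1/2,1/2]$, with $\alpha$-quantile $z=\alpha-1/2$. Let $J$ be uniform on $\{0,1\}$ and let the $\varepsilon_j$ be uniform signs, with all these variables independent. Put $\kappa=1/6$ and $h=c_0(\log k/n)^{1/3}$, where $c_0$ is chosen below. Then $h\to0$ and $h\sqrt n\to\infty$. With $A=\{J=1,\ |Z-z|\le h\}$, define
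$$X_1=Z+2\kappa+\kappa(1-J),\qquad X_2=Z+2\kappa,\qquad X_j=Z+\kappa\varepsilon_j1_A\quad(j\ge3).$$
All losses are bounded by one. Given $(J,\varepsilon)$, each $L(\theta)$ is obtained from $Z$ by one of at most two shifts, so its density is at most 2. The law thus belongs to $\mathcal P_1(2)$.

In every scenario, assets 1 and 2 lose strictly more than asset 3. Hence no minimizer holds them. For a portfolio that does not hold them, $L=Z$ off $A$, and $L-z$ is symmetric given $A$. Thus $\Pr\{L\ge z\}=1-\alpha$, and
$$G_1(\theta)-G_2(\theta)=\frac{\kappa}{1-\alpha}\Pr\{J=0,\ Z\ge z\}=\frac\kappa2.\tag{21}$$

We next find a portfolio that moves all sampled scenarios in $A$ out of the tail. Since $\Pr(A)=h$, the number $m$ of these scenarios lies in $[nh/2,2nh]$ with high probability. Let $s=\lfloor n^{3/4}\rfloor$, and let $\theta^*$ weight equally the $s$ assets $j\ge3$ with the smallest scores $\sum_{i\in A}\varepsilon_{ij}$. In Lemma 5.1, $r$ is now of order $\log k=o(nh)$. With high probability, each selected score divided by $m$ is therefore at most
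$$-\tfrac12\sqrt{r/m}\le-cc_0^{-3/2}h\le-4h/\kappa,$$
provided that $c_0$ is small.

Condition on the $(Z_i,J_i)$ and the scores. For each $i\in A$, the selected $\varepsilon_{ij}$ are independent across $j$, with means at most $-4h/\kappa$. By Hoeffding's inequality, their average exceeds $-3h/\kappa$ with probability at most $\exp(-sh^2/2)\le\exp(-cn^{1/12})$. A union bound shows that, with high probability,
$$L_i(\theta^*)\le z-2h\quad\text{for all sampled scenarios }i\in A.\tag{22}$$

Now consider the convex function
$$F(t)=t+\frac1{1-\alpha}P_n\big[[Z-t]^+1_{A^c}\big].$$
The probability $\Pr\{Z>t,\ A^c\}$ equals $1-\alpha+h$ at $t=z-2h$, and $1-\alpha-h/4$ at $t=z-h/2$. With high probability, the right derivative of $F$ is therefore negative at the first point and positive at the second. All minimizers of $F$ then lie in $[z-2h,z-h/2]$, and (22) gives $\hat c(\theta^*)\le\min F$.

For any minimizer $\hat\theta$ of $\hat c$, dropping the scenarios in $A$ from the sum gives
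$$F(\hat v(\hat\theta))\le\hat c(\hat\theta)\le\hat c(\theta^*)\le\min F.$$
Thus $\hat v(\hat\theta)$ minimizes $F$, so $\hat v(\hat\theta)\le z-h/2$. Consequently,
$$\bar Y_1(\hat\theta)-\bar Y_2(\hat\theta)\ge\frac{\kappa}{1-\alpha}P_n1_{\{J=0,\ Z\ge z-h/2\}}=\frac\kappa2+\frac{\kappa h}{4(1-\alpha)}+O_p(n^{-1/2}).$$
Comparing this with (21) proves the theorem. □

**Remark 5.1.** By Theorem 4.1(b), the order in Theorem 5.2 is the largest possible under Assumption 1. We do not know whether the same order can occur at the sample optimizer within $\mathcal P_2(B)$.

**Remark 5.2.** In both examples, the confidence intervals of Hong and Liu (2009, §4.5) for assets 1 and 2 have half-width $O_p(\sqrt{\log n/n})=o_p(\rho_1)$. If they are computed from the reused sample at $\theta^3$ or $\hat\theta$, the probability that both cover tends to zero. This does not contradict their results, which concern a fixed parameter. A fresh sample at the chosen portfolio removes the selection effect.

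## 6. Conclusions

For bounded losses with uniformly bounded densities and smoothness $\beta$, the CVaR sensitivities of all long-only portfolios can be estimated from $n$ i.i.d. scenarios with error of order $\rho_\beta$, and no estimator does better in the worst case. The pathwise estimator attains this bound when $\beta=1$ or $k\le n^{2/(2\beta+1)}$. For smoother models with many more assets and $\log k=o(n)$, its error remains of order $\rho_1$, whereas a kernel estimator attains the optimal rate. Our upper bounds do not cover unbounded losses, and we have not tracked how the constants depend on $\alpha$.

## References

Bartl, D., S. Mendelson. 2023. Empirical approximation of the Gaussian distribution in $\mathbb R^d$. arXiv:2309.02013.

Blanchet, J. H., P. W. Glynn, Y. Pei. 2019. Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929.

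Blum, A., M. Hardt. 2015. The ladder: A reliable leaderboard for machine learning competitions. *Proc. 32nd Internat. Conf. Machine Learning.*

Dirksen, S., S. Mendelson, A. Stollenwerk. 2022. Sharp estimates on random hyperplane tessellations. arXiv:2201.05204.

Foster, D. J., A. Sekhari, K. Sridharan. 2018. Uniform convergence of gradients for non-convex learning and optimization. arXiv:1810.11059.

Freedman, D. A. 1983. A note on screening regression equations. *Amer. Statistician* **37** 152–155.

Glynn, P. W., Y. Peng, M. C. Fu, J.-Q. Hu. 2021. Computing sensitivities for distortion risk measures. *INFORMS J. Comput.* **33**(4) 1520–1532.

He, X., X. Pan, K. M. Tan, W.-X. Zhou. 2023. Smoothed quantile regression with large-scale inference. *J. Econometrics* **232** 367–388.

He, Z. 2019. Sensitivity estimation of conditional value at risk using randomized quasi-Monte Carlo. arXiv:1908.07232.

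Hong, L. J., G. Liu. 2009. Simulating sensitivities of conditional value at risk. *Management Sci.* **55**(2) 281–293.

Joag-Dev, K., F. Proschan. 1983. Negative association of random variables with applications. *Ann. Statist.* **11** 286–295.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique, Palaiseau.

Scaillet, O. 2004. Nonparametric estimation and sensitivity analysis of expected shortfall. *Math. Finance* **14** 115–129.

Schapire, R. E., Y. Freund, P. Bartlett, W. S. Lee. 1998. Boosting the margin: A new explanation for the effectiveness of voting methods. *Ann. Statist.* **26** 1651–1686.

Tamar, A., Y. Glassner, S. Mannor. 2015. Optimizing the CVaR via sampling. *Proc. 29th AAAI Conf. Artificial Intelligence.*

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation.* Springer, New York.
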